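# LINEAR CONSTRAINTS CAN CANCEL THE ADVANTAGE OF COORDINATE METHODS IN NONCONVEX OPTIMIZATION WITH LARGE BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a nonconvex function of $N$ blocks with initial gap $\Delta$, whose gradient is $L$-Lipschitz overall and $\ell$-Lipschitz between any two blocks. Without constraints, random coordinate descent finds an $\varepsilon$-stationary point with $O(N\ell\Delta/\varepsilon^2)$ block gradients. This is up to $N$ times fewer than the $O(NL\Delta/\varepsilon^2)$ of gradient descent. We prove that linear equality constraints of condition number one can remove this entire saving. Suppose that neighboring blocks in a graph must agree on shared variables, each variable having at most two copies. For every graph, the randomized complexity of finding an $\varepsilon$-KKT point, with feasibility tolerance $\varepsilon/L$, is

$$\Theta\Big(\frac{\Delta}{\varepsilon^2}\sum_{i=1}^N\min\{(1+\deg i)\,\ell,\ L\}\Big).$$

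Here $\varepsilon^2$ is at most a small constant times $\ell\Delta$, and the lower bound uses blocks of dimension polynomial in $N$ and $\ell\Delta/\varepsilon^2$. On the complete graph, full projected gradient is therefore optimal. The hard instances can be made to satisfy the assumptions of the randomized primal-dual coordinate method N-RPDC. We also show that a loss of order $N$ is impossible for scalar blocks when function values are available.

## 1 INTRODUCTION

We study the number of block gradients needed to approximately solve

$$\min_{x\in\mathbb X}\ f(x)+g(x)\quad\text{s.t.}\quad Ax=b, \tag{P}$$

where $x=(x_1,\dots,x_N)\in\mathbb R^d$, the function $f$ is smooth and possibly nonconvex, and $g$ and $\mathbb X$ are block separable. The obstruction we find needs no nonsmooth term. We therefore take $g\equiv0$, $b=0$, and a polyhedral set $\mathbb X$ containing the origin.

Let $\mathcal F(\ell,L,\Delta)$ consist of the differentiable functions for which $f(0)$ exceeds the optimal value of (P) by at most $\Delta$, and

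$$\|\nabla f(x+v)-\nabla f(x)\|\le L\|v\|\quad\text{for all }x,v, \tag{1}$$

$$\|\nabla_i f(x+v)-\nabla_i f(x)\|\le \ell\|v\|\quad\text{for all }x,i\text{ and all }v\text{ supported on one block}. \tag{2}$$

The block supporting $v$ may differ from $i$. Condition (1) implies (2) with constant $L$, and (2) implies (1) with constant $N\ell$. Hence we assume $\ell\le L\le N\ell$.

A point $x\in\mathbb X$ is an *$\varepsilon$-KKT point* if there are $p$ and $\nu\in\mathcal N_{\mathbb X}(x)$ with

$$\|\nabla f(x)+\nu+A^\top p\|^2+\|Ax\|^2\le\varepsilon^2. \tag{3}$$

A *query* $(x,i)$ returns $f(x)$ and $\nabla_i f(x)$. An *algorithm* is any measurable randomized rule for choosing queries and an output. It knows all data except $f$, may query anywhere in $\mathbb R^d$, and pays nothing for other computations.

**Motivations.** The N-RPDC method of Anonymous (n.d.) solves (P) with one block gradient per iteration. Its iterations can be $N$ times cheaper than those of a full method (their Remark 2.1), and it needs $O(\varepsilon^{-2})$ of them (their Theorem 4.3). However, the iteration bound contains a factor $N$, and the step sizes are limited by the global constant $L$. The theorem thus gives no saving in total work.

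In unconstrained optimization the saving comes from replacing $L$ by $\ell$. The difference can be large: for a kernel quadratic, $\ell$ bounds the blocks of the kernel matrix, whereas $L$ is its spectral norm. We ask whether a better analysis, or a different algorithm, can make the same replacement for (P).

**Related works.** *Coordinate methods.* Block Lipschitz constants govern the rates of Nesterov (2012) and, for nonconvex problems, of Patrascu & Necoara (2015). The latter also treat one linear constraint, under a two-block condition that is equivalent to (2) up to a factor of two. Reddi et al. (2014) and Necoara & Takáč (2018) give feasible descent methods for several constraints. For convex problems, Fercoq & Bianchi (2019) allow primal-dual step sizes based on coordinate constants. These results concern particular algorithms.

*Lower bounds with linear constraints.* Sun & Hong (2019) and Liu et al. (2025) prove nonconvex lower bounds that grow with the condition number of the constraints. Li & Grigas (2026) prove a tight block-coordinate bound for strongly convex problems. These bounds concern linear-span methods that pay for multiplications by $A$, and their hard objectives are block separable. A separable objective has equal global and block constants, so these constructions do not address our question.

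*Techniques.* We build on the nonconvex chain and hidden random directions of Carmon et al. (2020); see also Woodworth & Srebro (2016). We combine independent chains as in Fang et al. (2018). One standard chain per block leads only to the unconstrained order $N\ell\Delta/\varepsilon^2$. A censored oracle that discloses hidden vectors on a schedule also appears in Zhou (2026). The ingredient that is new, to our knowledge, is the use of the constraints to separate the slope of a chain from its curvature.

**Main contributions.** For variables shared in pairs along an arbitrary graph, we determine the dimension-free complexity up to absolute constants when $\varepsilon^2\le c_0\ell\Delta$ (Theorems 4.1 and 4.2). In effect, the Lipschitz constant of block $i$ becomes $\min\{(1+\deg i)\ell,L\}$. For the complete graph and $L=N\ell$, the complexity is $\Theta(N^2\ell\Delta/\varepsilon^2)$, which is $N$ times the unconstrained value.

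The lower bound holds even for coming within distance $\frac1{128}\sqrt{\Delta/L}$ of an $\varepsilon$-KKT point. It persists on a compact box with uniform metric subregularity, so it applies to the setting and stationarity measure of N-RPDC (Section 4.2). Large blocks are necessary: in our oracle model, a loss of order $N$ requires average block dimension $\Omega(\sqrt N)$ (Section 4.3).

**Notations.** Norms are Euclidean or spectral, and $\mathcal N_{\mathbb X}$ is the normal cone. We write $S=\ker A$ and let $\Pi$ be the orthogonal projector onto $S$. Directional derivatives are denoted by $\mathrm Dh[v]$ and $\mathrm D^2h[v,v']$. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 SHARED-VARIABLE PROBLEM AND A MATCHING ALGORITHM

### 2.1 The Shared-Variable Problem

Let $G$ be a simple graph on $\{1,\dots,N\}$, and let $\Gamma_i$ consist of $i$ and its neighbors. Block $i$ is $x_i=(x_{ij})_{j\in\Gamma_i}$ with $x_{ij}\in\mathbb R^q$. The entry $x_{ii}$ is private, and the other entries are subject to $x_{ij}=x_{ji}$. Thus $x$ is an array whose rows are the blocks, and feasibility means that the array is symmetric. For each edge with endpoints $i<j$, set

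$$(Ax)_{ij}=\frac L{\sqrt2}(x_{ij}-x_{ji}). \tag{4}$$

We call the resulting problem with $\mathbb X=\mathbb R^d$ problem $(\mathrm P_G)$.

Each variable occurs in at most one constraint, and $AA^\top=L^2\,\mathrm{Id}$. The factor $L$ gives the two residuals in (3) the same units. Since $\|Ax\|=L\|x-\Pi x\|$, every $\varepsilon$-KKT point satisfies

$$\|x-\Pi x\|\le\varepsilon/L,\qquad \|\Pi\nabla f(\Pi x)\|\le2\varepsilon. \tag{5}$$

Conversely, any $x\in S$ with $\|\Pi\nabla f(x)\|\le\varepsilon$ is an $\varepsilon$-KKT point. The complexity will be governed by

$$W=\sum_{i=1}^N\min\{|\Gamma_i|\,\ell,\ L\}. \tag{6}$$

### 2.2 Random Edge Descent

Call $i$ *heavy* if $|\Gamma_i|\ell>L$. Split $S$ into the following orthogonal subspaces $B$, with weights $L_B$.

1. For each edge or singleton $\{i,j\}$ containing a vertex that is not heavy, take the symmetric arrays supported on $(i,j)$ and $(j,i)$. Put $L_B=2\ell$.
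2. If there are heavy vertices, take the symmetric arrays supported on entries with both indices heavy. Put $L_B=L$.

Let $Z=\sum_BL_B$. The following method is an importance-sampled instance of feasible subspace descent (Necoara & Takáč, 2018). Its role is to show that our lower bound is sharp.

> **Algorithm 1** Random Edge Descent
>
> Set $x^0=0$ and $k_*=\lceil16Z\Delta/\varepsilon^2\rceil$.
>
> For $k=0,\dots,k_*-1$, draw $B$ with probability $L_B/Z$ and set $x^{k+1}=x^k-L_B^{-1}\operatorname{proj}_B\nabla f(x^k)$.
>
> Return one of $x^0,\dots,x^{k_*-1}$ uniformly at random.

## 3 HARD INSTANCE, STATIONARITY BARRIER, AND HIDDEN DIRECTIONS

This section builds a hard function at unit scale. All proofs are in Appendix A.

### 3.1 Grouping the Blocks

Let $M=\lfloor L/\ell\rfloor$ and $\mu_i=\min\{|\Gamma_i|,M\}$.

**Lemma 3.1 (grouping).** *There is a partition $\mathcal P$ of the blocks such that $|I|\le\mu_i$ whenever $i\in I\in\mathcal P$, and*

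$$Q:=\sum_{I\in\mathcal P}|I|^2\ge\frac W{6\ell}.$$

We call the sets $I$ *groups*. Whenever a group is understood, $n=|I|$ denotes its size, and $n^2$ is its *weight*. For each $i\in I$, fix $J_i\subseteq\Gamma_i$ with $|J_i|=n$. For the complete graph with $L=N\ell$, one can take a single group and $J_i=\{1,\dots,N\}$.

### 3.2 The Hard Function

Fix a nondecreasing $C^\infty$ function $s$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$\phi(\zeta)=\int_0^\zeta\big(1-s(|r|/2)\big)\,dr,\qquad \omega(\zeta)=\int_0^{-\zeta}s(r/2)\,dr,\qquad \psi(\zeta)=2+2\phi(\zeta/2).$$

These functions are smooth with bounded first and second derivatives. They satisfy $|\phi|\le1$, $\omega\ge0$, $0\le\psi\le4$, and $\psi'=1$ on $[-1,1]$. Moreover,

$$s(\zeta)=\omega(\zeta)=\phi(\zeta)-\zeta=0\quad(|\zeta|\le\tfrac14),\qquad \phi'(\zeta)-\omega'(\zeta)=1\quad(\zeta\le\tfrac12). \tag{7}$$

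Let $T$ be a positive even integer. A group of size $n$ has *levels* $t=1,\dots,nT$, so there are $QT$ pairs $(i,t)$ in total. Set $q=QTD$, with $D$ to be chosen, and assign disjoint sets of $D$ coordinates of $\mathbb R^q$ to these pairs. Draw $u_{it}$ independently and uniformly from the unit spheres of the assigned coordinate subspaces. The vectors $u_{it}$ are orthonormal.

Each pair has a *row reading* and a *column reading*:

$$\alpha_{it}(x)=\sum_{j\in J_i}\langle u_{it},x_{ij}\rangle,\qquad \beta_{it}(x)=\sum_{j\in J_i}\langle u_{it},x_{ji}\rangle. \tag{8}$$

They agree on $S$. The vectors $\nabla\alpha_{it}$ are mutually orthogonal and have norm $\sqrt n$, and the same holds for the vectors $\nabla\beta_{it}$. Put $\bar s_{I0}=1$ and

$$\bar s_{It}=\frac1n\sum_{i\in I}s(\beta_{it}),\qquad m_{It}=\frac1n\sum_{i\in I}\big(\alpha_{it}-\beta_{it}+\phi(\beta_{it})\big).$$

The chain is

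$$H=\sum_{I\in\mathcal P}\sum_{t=1}^{nT}\Big[-n\,s(\bar s_{I,t-1})\,\psi(m_{It})+\sum_{i\in I}\omega(\beta_{it})\Big]. \tag{9}$$

To make distant queries uninformative, we use the truncation

$$\widehat H(x)=\chi(x)H(x)+\tfrac14\|x\|^2,\qquad \chi(x)=1-s\Big(\frac{\|x\|^2}{4R^2}\Big),\qquad R=C_2QT. \tag{10}$$

**Remark 3.1 (why two readings are needed).** Level $t+1$ switches on only after a constant fraction of the $n$ directions of level $t$ have been found. This test is nonlinear in each direction. Applied to a row reading, it would put curvature of order $n$ into one block. Applied to a column reading, it spreads that curvature over $n$ blocks. The slope that reveals $u_{it}$ has the opposite need, since on a column it would be visible to all of $J_i$. We therefore put the slope on the row and the test on the column, and let the constraint identify the two.

**Lemma 3.2 (regularity).** *There are absolute constants $C_1\ge1$ and $C_2\ge4$ such that, for every choice of the $u_{it}$:*

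*(a) $\widehat H$ satisfies (1) with constant $C_1M$ and (2) with constant $C_1$;*

*(b) $\widehat H(0)-\inf\widehat H\le4QT$;*

*(c) $\langle\nabla\widehat H(x),x\rangle\ge\sqrt Q\,\|x\|$ whenever $\|x\|\ge R$.*

### 3.3 The Barrier and the Cost of Crossing It

A group $I$ is *complete at $y$* if $\bar s_{It}(y)\ge1/2$ at all of its levels.

**Lemma 3.3 (stationarity barrier).** *Suppose $y\in S$ and $\|\Pi\nabla\widehat H(y)\|\le\sqrt Q/8$. Then $\|y\|<R$, and the groups complete at $y$ have total weight at least $3Q/4$.*

In contrast, an algorithm with few queries leaves most groups, by weight, at most half finished.

**Lemma 3.4 (hidden directions).** *Let $K=\lfloor QT/32\rfloor$ and $D=\lceil2560R^2N(2K+2)QT\rceil$. Run an algorithm that makes at most $K$ queries on $\widehat H$. With probability at least $9/10$, the following holds for every query point or output $x$ with $\|x\|\le2R$. There are groups of total weight at least $3Q/4$ in which*

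$$|\beta_{it}(x)|\le\tfrac18\quad\text{for all }i\in I\text{ and all }t>nT/2.$$

## 4 BLOCK-GRADIENT COMPLEXITY

### 4.1 Matching Bounds for Every Graph

**Theorem 4.1 (lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $G$ be any graph, let $\ell\le L\le N\ell$, and let $\varepsilon^2\le c_0\ell\Delta$. There is a dimension $q$, polynomially bounded in $N$ and $\ell\Delta/\varepsilon^2$, such that for every algorithm for $(\mathrm P_G)$ making at most*

$$c_0W\Delta/\varepsilon^2$$

*queries, some $C^\infty$ function $f\in\mathcal F(\ell,L,\Delta)$ satisfies the following. With probability at least $9/10$, all query points and the output are at distance at least $\frac1{128}\sqrt{\Delta/L}$ from every $\varepsilon$-KKT point.*

**Theorem 4.2 (upper bound).** *Let $\varepsilon^2\le\ell\Delta$. For every $G$, $q$ and $f\in\mathcal F(\ell,L,\Delta)$, Algorithm 1 returns a feasible $\varepsilon$-KKT point of $(\mathrm P_G)$ within $544\,W\Delta/\varepsilon^2$ queries with probability at least $3/4$.*

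If only (2) is assumed, we take $L=N\ell$, and then $W=(N+2|E(G)|)\ell$. Each edge of the graph then costs as much as an additional block, up to a constant.

### 4.2 Consequences for N-RPDC

The analysis of N-RPDC assumes that $\mathbb X$ is compact. For $\sigma>L$ and $\gamma\ge0$, it also assumes *local uniform metric subregularity* of

$$\mathcal M_z(x,p)=\begin{pmatrix}\nabla f(x)+\sigma(x-z)+\mathcal N_{\mathbb X}(x)+A^\top(p+\gamma Ax)\\ Ax\end{pmatrix}.$$

This means that there are $\delta,\kappa>0$, independent of $z$, such that $\operatorname{dist}((x,p),\mathcal M_z^{-1}(0))\le\kappa r$ whenever $r:=\operatorname{dist}(0,\mathcal M_z(x,p))\le\delta$.

**Proposition 4.1 (compactness and subregularity).** *Theorem 4.1 remains true with $\mathbb X=[-\rho,\rho]^d$ for all sufficiently large $\rho$. The resulting instances are locally uniformly metrically subregular, with $\delta$ and $\kappa$ depending only on $L,\sigma,\gamma$.*

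For the complete graph, $W=NL$. Projected gradient needs $O(L\Delta/\varepsilon^2)$ iterations on any polyhedron, at $N$ queries each. We obtain the following conclusion.

**Corollary 4.1 (full gradients are optimal).** *Let $\ell\le L\le N\ell$ and $\varepsilon^2\le c_0\ell\Delta$. Over all block dimensions, matrices $A$ and compact polyhedral sets $\mathbb X$, the worst-case complexity of finding an $\varepsilon$-KKT point of (P) with probability $3/4$ is $\Theta(NL\Delta/\varepsilon^2)$, regardless of $\ell$.*

**Remark 4.1 (the surrogate measure).** N-RPDC is analyzed through a surrogate $\Phi(w)$ at $w=(x,z,p)$. Suppose $\Phi(w)\le\varepsilon/2$. By Proposition 3.1 of Anonymous (n.d.), there is a reference point within $\varepsilon/L$ of $w$ whose KKT residual for their auxiliary problem is at most $\varepsilon/2$. Adding the $x$- and $z$-components of that residual shows that the $x$-component of the reference point satisfies (3). Our constant $c_0$ ensures $\varepsilon/L<\frac1{128}\sqrt{\Delta/L}$. Hence the lower bound also applies to $\Phi$, whatever the step sizes or sampling rule.

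For example, take $L=1$, $\ell=1/N$, $\sigma=2$ and $\gamma=1$. Then $A$ has orthonormal rows, and $\delta,\kappa$ are absolute constants. Nevertheless $\Omega(N\Delta/\varepsilon^2)$ queries are needed, whereas $O(\Delta/\varepsilon^2)$ suffice for the unconstrained problem.

### 4.3 The Role of the Block Dimension

**Proposition 4.2 (small blocks).** *Let $\mathbb X=\mathbb R^d$, and require success probability $3/4$.*

*(a) For every $A$ and every $f\in\mathcal F(\ell,L,\Delta)$, a feasible $\varepsilon$-KKT point can be found from $O(1+d\sqrt N\,\ell\Delta/\varepsilon^2)$ function values.*

*(b) For scalar blocks and even $N=d\ge4$, there are $A$ and parameters with $\ell\Delta/\varepsilon^2=50/\sqrt N$ for which $\Omega(N)=\Omega(N^{3/2}\ell\Delta/\varepsilon^2)$ queries are necessary.*

Part (a) applies the known principle that random search is governed by the trace of the Hessian; see Peng et al. (2026). It shows that a lower bound of order $N^2\ell\Delta/\varepsilon^2$ requires $d=\Omega(N^{3/2})$.

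**Remark 4.2 (what remains open).** Part (b) concerns one accuracy, and we do not determine the scalar complexity for smaller $\varepsilon$. The functions in Theorem 4.1 are not quadratic, and the instances with large $W$ have many constraints. The theorem therefore leaves room for savings on special problems such as kernel SVM.

## REFERENCES

Anonymous. Randomized primal-dual coordinate method for large-scale linearly constrained nonsmooth nonconvex optimization. Manuscript, n.d.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

O. Fercoq and P. Bianchi. A coordinate-descent primal-dual algorithm with large step size and possibly nonseparable functions. *SIAM Journal on Optimization*, 29(1):100–134, 2019.

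M. Li and P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.

W. Liu, Q. Lin, and Y. Xu. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. arXiv:2502.17770, 2025.

I. Necoara and M. Takáč. Randomized sketch descent methods for non-separable linearly constrained optimization. arXiv:1808.02530, 2018.

Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

A. Patrascu and I. Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *Journal of Global Optimization*, 61(1):19–46, 2015.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

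S. Reddi, A. Hefny, C. Downey, A. Dubey, and S. Sra. Large-scale randomized-coordinate descent methods with non-separable linear constraints. arXiv:1409.2617, 2014.

H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. *IEEE Transactions on Signal Processing*, 67(22):5912–5928, 2019.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

## A APPENDIX

### A.1 Proof of Lemma 3.1

List the vertices in nonincreasing order of $\mu_i$. Repeatedly remove the longest initial segment $I$ satisfying $|I|\le\min_{i\in I}\mu_i$. Let the segments be $I_1,I_2,\dots$, with sizes $n_1,n_2,\dots$.

By maximality, every vertex remaining after $I_h$ has $\mu_i\le n_h$. Hence $n_{h+1}\le n_h$, and

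$$\sum_{i\notin I_1}\mu_i\le\sum_hn_{h+1}n_h\le Q.$$

If $n_1=M$, then $\sum_{i\in I_1}\mu_i=n_1^2\le Q$. If $n_1<M$, every $i\notin I_1$ has $\mu_i<M$ and so $\mu_i=|\Gamma_i|$. Counting the edges that leave $I_1$ from their other endpoints gives

$$\sum_{i\in I_1}\mu_i\le\sum_{i\in I_1}|\Gamma_i|\le n_1^2+\sum_{i\notin I_1}\mu_i\le2Q.$$

In both cases $\sum_i\mu_i\le3Q$. Finally, $M\ge L/(2\ell)$ implies $\sum_i\mu_i\ge W/(2\ell)$. □

### A.2 Proof of Lemma 3.2

**Step 1: The Hessian of $H$.** For a direction $v$, put $e_{I0}(v)=0$ and

$$e_{It}(v)=\frac1{\sqrt n}\sum_{i\in I}|\alpha_{it}(v)|+\Big(\sum_{i\in I}\beta_{it}(v)^2\Big)^{1/2}.$$

The row readings enter $m_{It}$ linearly and do not enter $\bar s_{It}$. For $h\in\{\bar s_{It},m_{It}\}$, Cauchy–Schwarz therefore gives

$$|\mathrm Dh[v]|\le\frac{C\,e_{It}(v)}{\sqrt n},\qquad |\mathrm D^2h[v,v']|\le\frac{C\,e_{It}(v)e_{It}(v')}{n}.$$

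The function $(a,m)\mapsto s(a)\psi(m)$ has bounded first and second derivatives, and $\omega''$ is bounded. So the second derivative of the $(I,t)$ summand of (9) is at most

$$C\big(e_{I,t-1}(v)+e_{It}(v)\big)\big(e_{I,t-1}(v')+e_{It}(v')\big)$$

in absolute value. Writing $e(v)$ for the vector of all $e_{It}(v)$ and summing, we get

$$|\mathrm D^2H[v,v']|\le C\|e(v)\|\,\|e(v')\|. \tag{11}$$

For arbitrary $v$, Bessel's inequality and $n\le M$ yield

$$\|e(v)\|\le\Big(\sum_{i,t}\alpha_{it}(v)^2\Big)^{1/2}+\Big(\sum_{i,t}\beta_{it}(v)^2\Big)^{1/2}\le2\sqrt M\|v\|.$$

Now let $v$ be supported on block $j$. Then $\alpha_{it}(v)=0$ for $i\ne j$, and $\sum_t\alpha_{jt}(v)^2/n\le\|v\|^2$. Also, $\beta_{it}(v)$ equals $\langle u_{it},v_{ji}\rangle$ if $j\in J_i$ and is zero otherwise, so $\sum_{i,t}\beta_{it}(v)^2\le\|v\|^2$. Hence $\|e(v)\|\le2\|v\|$.

By (11), $\|\nabla^2H\|\le CM$, and every block of $\nabla^2H$ has norm at most $C$.

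**Step 2: The truncation.** We have $H(0)=-2N$ and

$$|\mathrm DH[v]|\le C\sum_{i,t}\big(|\alpha_{it}(v)|+|\beta_{it}(v)|\big)\le C\sqrt{QTM}\,\|v\|.$$

Since $M\le N\le Q$, it follows that $\|\nabla H\|\le CQT$ everywhere and that $|H|\le CQTR$ on the ball of radius $2R$. This ball contains the support of $\chi$. Moreover, $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. For $C_2$ large enough, therefore,

$$\|\nabla(\chi H)\|\le CQT\le R/4,\qquad \|\nabla^2(\chi H)-\chi\nabla^2H\|\le CQT/R\le1.$$

The second bound and Step 1 prove (a). Part (b) follows from $\widehat H(0)\le0$ and $\chi H\ge-4QT$. For $\|x\|\ge R$, the first bound gives

$$\langle\nabla\widehat H(x),x\rangle\ge\tfrac12\|x\|^2-\tfrac R4\|x\|\ge\tfrac R4\|x\|\ge\sqrt Q\,\|x\|.\qquad\square$$

### A.3 Proof of Lemma 3.3

Since $y\in S$, we have $\langle\nabla\widehat H(y),y\rangle=\langle\Pi\nabla\widehat H(y),y\rangle$. Lemma 3.2(c) then forces $\|y\|<R$, so $\chi=1$ near $y$.

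Consider an incomplete group $I$, and let $t$ be its first level with $\bar s_{It}(y)<1/2$. Then $s(\bar s_{I,t-1}(y))=1$, and more than $n/2$ indices $i\in I$ satisfy $\zeta:=\beta_{it}(y)<1/2$. The two readings agree at $y$, so $|m_{It}(y)|\le1$ and $\psi'(m_{It}(y))=1$.

For such an index $i$, take the feasible direction

$$v=\tfrac12(\nabla\alpha_{it}+\nabla\beta_{it})=\Pi\nabla\alpha_{it}=\Pi\nabla\beta_{it}.$$

Because $\langle\nabla\alpha_{it},\nabla\beta_{it}\rangle\in\{0,1\}$, we have $\|v\|^2\ge n/2$. Furthermore, $\alpha_{it}(v)=\beta_{it}(v)=\|v\|^2$ and $\langle v,y\rangle=\zeta$, while all other readings vanish at $v$. Differentiating (9) and (10) gives

$$\langle\nabla\widehat H(y),v\rangle=\|v\|^2\Big[-\phi'(\zeta)+\omega'(\zeta)-s'(\bar s_{It})\,s'(\zeta)\,\psi(m_{I,t+1})\Big]+\frac\zeta2.$$

The last term in brackets is absent if $t=nT$, and is nonpositive otherwise. By (7), the right side is at most $-\|v\|^2+1/4\le-\|v\|^2/2$.

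Thus the squared component of $\Pi\nabla\widehat H(y)$ along $v$ is at least $\|v\|^2/4\ge n/8$. These directions are orthogonal for different pairs $(i,t)$, so

$$\frac Q{64}\ge\|\Pi\nabla\widehat H(y)\|^2\ge\sum_{I\text{ incomplete}}\frac{n^2}{16}.$$

The incomplete groups therefore have total weight at most $Q/4$. □

### A.4 Proof of Lemma 3.4

We need a standard fact about adaptive linear measurements.

**Proposition A.1.** *Let $u$ be uniform on the unit sphere of $\mathbb R^D$. Choose at most $m$ vectors successively, each as a function of the inner products of $u$ with the earlier ones. Their span $V$ satisfies $\mathbb E\|\operatorname{proj}_Vu\|^2\le m/D$.*

*Proof.* We may assume $m\le D$. By Gram–Schmidt and padding, we may also assume that there are exactly $m$ vectors and that they are orthonormal. Given the earlier inner products, the component of $u$ orthogonal to the earlier vectors is uniform on a sphere in their orthogonal complement. The conditional law of the next inner product therefore does not depend on which unit vector of that complement is chosen. So the inner products have the joint law of the first $m$ coordinates of $u$. □

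**Step 1: A disclosure schedule.** At any time, let $k_I$ be the number of past queries with index in $I$. Define the *current level* of $I$ as

$$\tau_I=1+\big\lfloor k_I/\lceil n/4\rceil\big\rfloor.$$

For $i\in I$, call $(i,t)$ *exposed* if $t<\tau_I$, or if block $i$ was queried while the current level was $t$. Call it *hidden* otherwise. Fewer than $n/4$ pairs of the current level are exposed, and all pairs of later levels are hidden.

**Step 2: A censored oracle.** To answer a query $(x,j)$, replace $\beta_{it}$ by $0$ throughout (9) for every pair that is hidden before the query. Leave the row readings unchanged, apply (10), and return the value and block gradient of the resulting function. We run the algorithm against this oracle. On replies inconsistent with the function class, we extend it arbitrarily within its budget.

In the censored function, $\bar s_{It}<1/4$ for all $t\ge\tau_I$. The summands with $t>\tau_I$ therefore vanish identically. Among the remaining row readings, only the $\alpha_{jt}$ depend on block $j$, and their pairs are all exposed after this query. Consequently, *if $(i,t)$ is still hidden after the query, the reply depends on $u_{it}$ only through the number $\alpha_{it}(x)$.*

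**Step 3: Hidden column readings stay small.** Fix $(i,t)$, and condition on the algorithm's randomness and on all the other vectors $u_{i't'}$. For each query point or output $x$ chosen while $(i,t)$ is hidden, measure $u_{it}$ against

$$\sum_{j\in J_i}x_{ij}\qquad\text{and}\qquad\sum_{j\in J_i}x_{ji},$$

restricted to the $D$ coordinates of this pair. By Step 2, these measurements determine the censored run until the pair is exposed. Proposition A.1 thus applies with $m=2K+2$.

The second vector has norm at most $\sqrt N\|x\|$. Hence $|\beta_{it}(x)|\le\sqrt N\|x\|\,\|\operatorname{proj}_Vu_{it}\|$ for all these points. By Markov's inequality,

$$\mathbb P\Big\{\|\operatorname{proj}_Vu_{it}\|>\frac1{16R\sqrt N}\Big\}\le\frac{256R^2N(2K+2)}D\le\frac1{10QT}.$$

Take a union bound over the $QT$ pairs. With probability at least $9/10$, every point $x$ chosen in the censored run satisfies

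$$\|x\|\le2R\ \Longrightarrow\ |\beta_{it}(x)|\le\tfrac18\ \text{ for all pairs hidden when }x\text{ is chosen}. \tag{12}$$

**Step 4: The true run.** Suppose that (12) holds. If a query has $\|x\|\le2R$, then (7) shows that the censored and true functions agree near $x$. If $\|x\|>2R$, they agree near $x$ because $\chi$ vanishes there. By induction the two runs coincide, so (12) holds for the true run.

**Step 5: Counting.** At any time $\sum_Ik_I\le QT/32$. The groups with $k_I>n^2T/8$ therefore have total weight at most $Q/4$. In every other group, an exposed pair has level

$$t\le\big\lceil k_I/\lceil n/4\rceil\big\rceil\le nT/2,$$

since $nT/2$ is an integer. Together with (12), this proves the lemma. □

### A.5 Proof of Theorem 4.1

Set $c_0=2^{-19}/C_1$ and $\theta=\ell\Delta/(1024C_1\varepsilon^2)$, so that $\theta\ge2$. Let $T$ be the largest even integer not exceeding $\theta$. Then $T\ge\theta/2$. Choose $D$ as in Lemma 3.4. Since $Q\le N^2$, the dimension $q=QTD$ is polynomially bounded as claimed. Define

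$$\lambda=\frac{16C_1\varepsilon}{\ell\sqrt Q},\qquad f(x)=\frac{\ell\lambda^2}{C_1}\widehat H(x/\lambda),\qquad\text{so that}\quad\nabla f(x)=\frac{16\varepsilon}{\sqrt Q}\nabla\widehat H(x/\lambda). \tag{13}$$

By Lemma 3.2, $f$ satisfies (1) and (2), and its gap is at most $1024C_1\varepsilon^2T/\ell\le\Delta$. By Lemma 3.1,

$$\frac{QT}{32}\ge\frac{W\Delta}{6\cdot2^{16}C_1\varepsilon^2}\ge\frac{c_0W\Delta}{\varepsilon^2}.$$

A query to $f$ is equivalent to a query to $\widehat H$, so Lemma 3.4 applies. By averaging, we can fix the vectors $u_{it}$ so that its conclusion has probability at least $9/10$ over the algorithm's randomness alone. We work on that event.

Let $\lambda x$ be a query point or the output. Let $x^*$ be any $\varepsilon$-KKT point, and put $y=\Pi x^*/\lambda$. By (5) and (13), Lemma 3.3 applies to $y$. We claim that

$$\|x-y\|^2\ge\frac{QT}{512M}. \tag{14}$$

If $\|x\|>2R$, then $\|x-y\|>R$ and (14) follows.

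Otherwise, let $\mathcal P'$ consist of the groups that are complete at $y$ and satisfy the conclusion of Lemma 3.4 at $x$. Their total weight is at least $Q/2$, so their total size is at least $Q/(2M)$. In each such group and at each level $t>nT/2$, at least $n/2$ indices have $\beta_{it}(y)>1/4$. For these indices, $\beta_{it}(y-x)\ge1/8$. Bessel's inequality gives

$$\|x-y\|^2\ge\sum_{I\in\mathcal P'}\frac{nT}2\cdot\frac n2\cdot\frac1{64n}=\frac T{256}\sum_{I\in\mathcal P'}n\ge\frac{QT}{512M},$$

which proves (14).

Returning to the original scale,

$$\|\lambda x-\Pi x^*\|^2\ge\frac{C_1^2\varepsilon^2T}{2M\ell^2}\ge\frac{C_1\Delta}{4096M\ell}\ge\frac\Delta{4096L}.$$

Finally, $\|x^*-\Pi x^*\|\le\varepsilon/L\le\sqrt{c_0\Delta/L}<\frac1{128}\sqrt{\Delta/L}$. The triangle inequality completes the proof. □

### A.6 Proof of Theorem 4.2

If $v$ is supported on at most two blocks, (2) gives

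$$\langle\nabla f(x+v)-\nabla f(x),v\rangle\le\ell\Big(\sum_i\|v_i\|\Big)^2\le2\ell\|v\|^2.$$

Together with (1), this shows that the descent inequality holds on each subspace $B$ with constant $L_B$. A step in $B$ thus decreases $f$ by at least $\|\operatorname{proj}_B\nabla f(x^k)\|^2/(2L_B)$. The subspaces form an orthogonal decomposition of $S$, so the expected decrease is at least $\|\Pi\nabla f(x^k)\|^2/(2Z)$.

Summing over the iterations, the output $\hat x\in S$ satisfies

$$\mathbb E\|\Pi\nabla f(\hat x)\|^2\le2Z\Delta/k_*\le\varepsilon^2/8.$$

There are at most $\sum_{i\text{ not heavy}}|\Gamma_i|$ subspaces of the first kind, and each needs at most two queries. The subspace of the second kind needs one query per heavy vertex. An iteration therefore uses at most $4W/Z$ queries in expectation.

Since $Z\ge\ell$, we have $k_*\le17Z\Delta/\varepsilon^2$. The expected total is thus at most $68W\Delta/\varepsilon^2$. By Markov's inequality, the accuracy and the query bound each fail with probability at most $1/8$. □

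### A.7 Proof of Proposition 4.1

Take $f$ from (13) and $\rho\ge\max\{1,2\lambda R\}$. Note that $\lambda R\ge\varepsilon/L$.

**Step 1: The box creates no new KKT points.** Suppose that a boundary point $x$ satisfies (3), and let $y=\Pi x$. Then $\|x-y\|\le\varepsilon/L\le\rho/2$, so $\|y\|\ge\lambda R$. Each coordinate of $x$ equal to $\pm\rho$ has the same sign in $y$, and hence $\langle\nu,y\rangle\ge0$. Also $\langle A^\top p,y\rangle=0$. By (1), Lemma 3.2(c) and (13),

$$\langle\nabla f(x)+\nu+A^\top p,y\rangle\ge\langle\nabla f(y),y\rangle-\varepsilon\|y\|\ge15\varepsilon\|y\|.$$

This contradicts (3). Every $\varepsilon$-KKT point of the box problem is therefore interior, and is an $\varepsilon$-KKT point of $(\mathrm P_G)$. The lower bound follows.

**Step 2: Subregularity.** In this step, $O(\cdot)$ hides constants depending only on $L,\sigma,\gamma$. Take $\delta=L$, and suppose that $r=\operatorname{dist}(0,\mathcal M_z(x,p))\le\delta$.

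The rows of $A$ tie together disjoint pairs of scalar coordinates. The two members of a pair differ by at most $\sqrt2<2\rho$, so they do not lie at opposite bounds. Replace both by a member of largest absolute value. This gives $x'\in\mathbb X\cap S$ with $\|x-x'\|=O(r)$ and $\mathcal N_{\mathbb X}(x)\subseteq\mathcal N_{\mathbb X}(x')$.

The function $h=f+\frac\sigma2\|\cdot-z\|^2$ is $(\sigma-L)$-strongly convex and $(\sigma+L)$-smooth. By the preceding paragraph, there is

$$\xi\in\nabla h(x')+\mathcal N_{\mathbb X}(x')+A^\top p\qquad\text{with}\quad\|\xi\|=O(r).$$

Thus $x'$ minimizes $h-\langle\xi,\cdot\rangle$ on $\mathbb X\cap S$, with multiplier $p$. Let $x^*$ minimize $h$ on that set. Strong convexity gives $\|x'-x^*\|=O(r)$. The objective gradients $\nabla h(x')-\xi$ and $\nabla h(x^*)$ therefore differ by $O(r)$.

Consider either minimizer, with objective gradient $a$, and a row $L(e_k-e_l)^\top/\sqrt2$ of $A$. The admissible multipliers for this row form exactly the closed interval with endpoints $-\sqrt2a_k/L$ and $\sqrt2a_l/L$. This follows from the KKT conditions in each of the three cases: the pair is at the upper bound, at the lower bound, or interior. In the interior case the endpoints coincide.

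The endpoints are linear in $a$, and different rows use disjoint coordinates. Hence $x^*$ has a multiplier $p^*$ with $\|p-p^*\|=O(r)$. Since $(x^*,p^*)\in\mathcal M_z^{-1}(0)$, the claim follows. □

### A.8 Proof of Proposition 4.2

(a) Let $\Lambda=\ell d\sqrt N$, and let $\xi$ be a standard Gaussian vector in $S$. For $h>0$, put

$$r(\xi)=f(x+h\xi)-f(x)-h\langle\nabla f(x),\xi\rangle.$$

First suppose that $f$ is $C^2$. By (2), the Frobenius norm of its Hessian is at most $\ell\sqrt{Nd}$. Therefore $|\operatorname{tr}(\Pi\nabla^2f)|\le\Lambda$. Gaussian integration by parts gives

$$\frac{d}{dh}\mathbb Ef(x+h\xi)=h\,\mathbb E\operatorname{tr}\big(\Pi\nabla^2f(x+h\xi)\big),$$

so $|\mathbb Er|\le h^2\Lambda/2$. The Gaussian Poincaré inequality, $\operatorname{Var}r\le\mathbb E\|\nabla r\|^2$, gives $\operatorname{Var}r\le h^4L^2d\le h^4\Lambda^2$. Hence $\mathbb E|r|\le2h^2\Lambda$. Mollification preserves (1) and (2), so this bound extends to every $f$ in the class.

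Start at $0$, and at each step move from $x$ to $x+h\xi$ if this lowers $f$. The expected decrease is

$$\mathbb E\big(-h\langle\nabla f(x),\xi\rangle-r\big)_+\ge\tfrac h3\|\Pi\nabla f(x)\|-2h^2\Lambda.$$

Run $k$ steps with $h=\sqrt{\Delta/(k\Lambda)}$, and return a uniformly random one of the first $k$ iterates. Its expected projected gradient norm is at most $9\sqrt{\Lambda\Delta/k}$. Taking $k=\lceil1296\Lambda\Delta/\varepsilon^2\rceil$ and applying Markov's inequality proves (a).

(b) Let $U$ be the orthogonal discrete cosine matrix of order $N/2$. Its entries have absolute value at most $2/\sqrt N$. Write $x=(y,z)$, and for a uniformly random unit vector $u$ set

$$Ax=(Uy-z)/\sqrt2,\qquad f(x)=\langle Uy,z\rangle-\langle u,y\rangle.$$

On $S$ we have $f=\|y\|^2-\langle u,y\rangle$. Thus we may take $L=1$, $\ell=2/\sqrt N$, $\Delta=1/4$ and $\varepsilon=1/10$.

Since $AA^\top=\mathrm{Id}$, (5) holds. It shows that every $\varepsilon$-KKT point satisfies $\|2y-u\|\le(2\sqrt2+2)\varepsilon<1/2$. The squared projection of $u$ onto the line spanned by $y$ is then at least $3/4$.

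Each query makes at most two linear measurements of $u$. Count the output $y$ as one more. By Proposition A.1 and Markov's inequality, an algorithm with $K$ queries succeeds with probability at most $8(2K+1)/(3N)$. Success probability $3/4$ therefore requires $K=\Omega(N)$. □
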